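# Minimax Regret for Episodic Reinforcement Learning with Outcome-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which the outcome of each step reaches the learner after a delay, and the delay may depend on the reward and the next state. The transitions received so far are then a biased sample. For tabular Markov decision processes with $S$ states, $A$ actions and horizon $H$, we propose an algorithm named `PeelRL`. If at most $M$ steps are pending at a time, its regret over $K$ episodes is $\tilde O(\sqrt{SAH^3K}+H^2M+S^2AH^4)$. The first two terms are optimal up to logarithmic factors, and the second is necessary even when delays are independent of the outcomes. Hence outcome dependence costs no polynomial factor in $S$, $A$ or $H$. The algorithm uses the state-action pairs of the pending steps. We also show that if entire trajectories can be withheld after they are generated, the regret can exceed this bound by a factor of order $\sqrt S$.

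## 1 Introduction

Reinforcement learning (RL) systems often run many episodes at once and process transitions in the order in which they finish (Espeholt et al., 2020; Weng et al., 2022). The duration of a step is rarely independent of its outcome. A collision takes longer to simulate than free motion, a failing program runs until it times out, and an effective treatment postpones the event that ends a follow-up period. The data available to the learner therefore over-represent the outcomes that are reported quickly.

Existing additive bounds for delayed RL exclude this effect by assuming that delays are independent of the trajectories (Howson et al., 2023; Yang et al., 2023). Outcome-dependent delays have been analyzed for bandits, where the answer depends on the structure of the problem. In multi-armed bandits, the delay term need not grow polynomially with the number of arms (Lancewicki et al., 2021). In linear bandits, it must grow with the square root of the dimension (Schlisselberg et al., 2026).

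A tabular Markov decision process (MDP) resembles both problems. Its parameters are separate for each state-action pair, but the value of a policy is linear in an occupancy vector of dimension $SAH$. It also has a difficulty of its own, since delaying one transition can hide everything reachable through it. To our knowledge, the price of outcome-dependent delay in this model was not known.

We determine this price up to logarithmic factors. Two observations drive the upper bound. First, $M$ pending steps cannot damage many state-action pairs at once. Under a log-barrier design, the least damaged half of the pairs contribute little error to every good policy simultaneously. We keep their current estimates and repeat on the other half. Second, a trajectory leaves the known part of the MDP for the first time at only one step. Tracking that step lets us explore all layers together, which gives the optimal dependence on $H$.

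**Main contributions.**

- We prove that `PeelRL` has regret $\tilde O(\sqrt{SAH^3K}+H^2M+S^2AH^4)$ against a scheduler that sees all pending outcomes. The algorithm solves $\tilde O(H)$ convex programs in $SAH$ variables. For random outcome-dependent durations, $M$ can be replaced by a bound on the mean duration of an episode.
- We prove a lower bound of order $H\min\{K,HM/\log(2M)\}$. Together with the known delay-free bound, this identifies the minimax regret as $\tilde\Theta(\sqrt{SAH^3K}+H^2M)$ once $K\ge\max\{HM,S^3AH^5\}$.
- We show that no such guarantee is possible when the scheduler can inspect and withhold whole trajectories. Already for $H=2$, the regret can be $\Omega(\sqrt S(\sqrt{SAK}+M))$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$. The relation $u\lesssim v$ means $u\le Cv$ for an absolute constant $C$, and $\tilde O$ also suppresses logarithms. Inequalities, maxima and minima of vectors are entrywise. For a vector $p$ and a function $V$ on states, $pV=\sum_sp(s)V(s)$.

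## 2 Related Work

**Bandits with delays.** Joulani et al. (2013) showed that independent delays have an additive cost in stochastic bandits. Reward-dependent delays were studied for multi-armed bandits by Lancewicki et al. (2021) and Han (2026), and for linear bandits by Schlisselberg et al. (2026). In these problems the learner can sample any action directly.

**RL with delays.** For independent delays with mean $\tau$, Howson et al. (2023) obtained an additive term $\mathrm{poly}(S,A,H)\tau$. The closest result to ours is by Yang et al. (2023). They reduce delayed feedback to batched learning and, using the algorithm of Zhang et al. (2022), obtain the optimal leading term with delay term $\tilde O(H^2\tau)$. Their reduction treats the first trajectories to arrive as an unbiased batch, which requires independence. Delays have also been studied in adversarial MDPs (Jin et al., 2022; Kulkarni et al., 2026), where their cost grows with $K$.

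**Techniques.** To control a data-dependent subsample, we compare it with the complete sample and bound the unreported part separately. He et al. (2022) used this decomposition for asynchronous federated linear bandits. Our design step is a log-barrier form of inverse gap weighting (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022), which Levy et al. (2023) applied to occupancy measures. The variance arguments and the use of $(1+1/H)$-multiplicative approximations follow Azar et al. (2017) and Zhang et al. (2022). The new ingredients are the halving argument of Lemma 6.4, the first-exit argument of Lemmas 6.3 and 6.5, and the construction in Theorem 5.5.

| Setting | Reference | Outcome-dependent delays | Delay term, up to logarithms |
|---|---|---|---|
| Tabular MDP | Howson et al. (2023) | No | $\mathrm{poly}(S,A,H)\,\tau$ |
| Tabular MDP | Yang et al. (2023) | No | $H^2\tau$ |
| Tabular MDP | Theorem 5.1, Appendix A | Yes | $H^2M$ or $H^2\tau$ |
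| Lower bound | Theorem 5.3 | Not needed | $H^2M$ |

*Table 1. Additive cost of delay in episodic RL.*

## 3 Preliminaries

**Episodic MDPs.** Every episode starts at a fixed state $s_1$ and has $H$ steps. We call $x=(h,s,a)$ a *pair*, so there are $d=SAH$ pairs. A step at $x$ produces an *outcome*, consisting of a reward in $[0,1]$ and a next state. The unknown joint law of the outcome has mean reward $r_x$ and next-state distribution $P_x$.

Policies are Markov and may be randomized. We denote value functions by $V_h^\pi$ and $V_h^*$, with $V_{H+1}=0$. Write $V^\pi=V_1^\pi(s_1)$ and $\Delta(\pi)=V_1^*(s_1)-V^\pi$.

**Learning objective.** The learner assigns a policy $\pi_k$ to episode $k$ when that episode starts. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Delta(\pi_k).$$

**Delay model.** Episodes may overlap in time. When a step is *issued*, its action is drawn from the policy of its episode, its pair is announced to the learner, and its outcome is drawn with fresh randomness. The step is *pending* until it is *delivered*, at which time the learner sees the outcome.

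A scheduler decides when episodes start and when steps are issued and delivered. It may randomize. It knows the MDP, the learner's past choices, and all outcomes drawn so far, including pending ones.

**Assumption 3.1.** The first step of an episode is issued when the episode starts. Step $h+1$ is issued after step $h$, and at the latest when step $h$ is delivered. Just before any episode starts, at most $M$ steps are pending.

In particular, every started episode that still has an unissued step has a pending step.

The model covers $M$ parallel environments with arbitrary outcome-dependent step times. It covers rewards that arrive after the episode has moved on. It also covers the usual model of trajectory-independent delays, since the scheduler can hold the first step and later run the whole episode at once.

**Occupancy vectors.** For a nonnegative kernel $\Gamma$, not necessarily stochastic, define $q=q^{\pi,\Gamma}$ by
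$$q_{(1,s,a)}=\mathbf 1\{s=s_1\}\pi(a|1,s),\qquad q_{(h+1,s',a')}=\pi(a'|h+1,s')\sum_{s,a}q_{(h,s,a)}\Gamma_{(h,s,a)}(s').$$
These vectors form the polytope $\mathcal Q(\Gamma)$ defined by nonnegativity and the flow equations. Each $\mu\in\mathcal Q(\Gamma)$ is the occupancy vector of the policy $\pi_\mu(a|h,s)\propto\mu_{(h,s,a)}$, defined arbitrarily at states with zero flow.

## 4 The Proposed Algorithm

For a confidence level $\delta\in(0,1)$, set
$$\iota=\log\frac{8dSK}{\delta},\quad \kappa=1+\frac1H,\quad \lambda=2H\iota,\quad J=\lfloor\log_2d\rfloor+1,\quad B=\iota(M+dSH).$$

At a given time, let $N_x$ be the number of steps issued so far at $x$, and let $m_x$ be the number still pending. Among the delivered steps at $x$, let $n_x(s')$ count those with next state $s'$, and let $R_x$ be their total reward. The *record* of $x$ is
$$p_x(s')=\frac{(n_x(s')-\lambda)_+}{N_x},\qquad \rho_x=\frac{R_x}{N_x},\qquad \beta_x=\min\Big\{1,\frac{m_x+2S\lambda}{N_x}\Big\}.$$
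If $N_x=0$, set $p_x=0$, $\rho_x=0$ and $\beta_x=1$. The denominator includes pending steps, so withholding an outcome can only decrease $p_x$.

| Notation | Meaning |
|---|---|
| $Q_x$ | entrywise maximum of $p_x$ over past records |
| $b_x$ | minimum of $\beta_x$ over past records |
| $\hat p_x,\hat r_x$ | the record stored for value estimation |
| $\tilde P,\tilde r$ | the model used for planning |

*Table 2. Quantities maintained by Algorithm 1.*

---

**Algorithm 1 (`PeelRL`).** Initialize $Q_x=\hat p_x=0$, $\hat r_x=0$ and $b_x=1$. Stop after $K$ episodes have started.

For **phase** $j=1,2,\dots$, set
$$\varepsilon=2^{2-j}H,\qquad n=\Big\lceil C_0\Big(\frac{\iota dH}{\varepsilon^2}+\frac{JHB}{\varepsilon}\Big)\Big\rceil,$$
and run **rounds** $t=1,\dots,2H+1$. The first $2H$ are *discovery rounds* and use $\ell=n$. The last is the *estimation round* and uses $\ell=Hn$.

At the start of each round, let $U$ be the set of all pairs, and freeze the planning model
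$$\tilde P_x=(1-b_x)\max\{\hat p_x,\,Q_x/\kappa^2\},\qquad \tilde r_x=\hat r_x.$$
While $U\neq\emptyset$, run the following **stage**.

1. *Design.* Compute
$$\mu\in\arg\max_{q\in\mathcal Q(\tilde P)}\ \sum_{x\in U}\log\Big(q_x+\frac1\ell\Big)+\frac{|U|}{\varepsilon}\langle q,\tilde r\rangle,$$
and put $w_x=\mu_x+1/\ell$.
2. *Play.* Assign $\pi_\mu$ to the next $\ell$ episodes.
3. *Record.* Just before the following episode starts, take the record of every pair. Set $Q_x\leftarrow\max\{Q_x,p_x\}$ and $b_x\leftarrow\min\{b_x,\beta_x\}$.
4. *Score.* In a discovery round, set $\theta_x=b_x$. In the estimation round, set $\theta_x=\beta_x$ if $12N_x\ge\ell w_x$, and $\theta_x=1$ otherwise.
5. *Retire.* Remove from $U$ the $\lceil|U|/2\rceil$ pairs with the smallest scores $w_x\theta_x$. In the estimation round, store $(\hat p_x,\hat r_x)\leftarrow(p_x,\rho_x)$ for these pairs.

---

A round has $J$ stages, so a phase has $3HJn$ episodes. The algorithm never waits for a pending step.

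Discovery rounds enlarge the part of the MDP that the learner knows how to reach. The estimation round collects enough samples there to halve the value error. Records are stored at different times for different pairs because the scheduler can move its $M$ pending steps: a later record of a pair may be more biased than an earlier one.

## 5 Theoretical Results

**Theorem 5.1.** Let $C_0$ be a sufficiently large absolute constant. For every MDP and every scheduler satisfying Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\lesssim \iota\sqrt{SAH^3K}+\iota^4H^2M+\iota^4S^2AH^4.$$
The number of convex programs solved, and hence of policy changes, is $O(H\iota^2)$.

**Remark 5.2.** The delay term depends on $S$ and $A$ only through logarithms. For $K\ge S^3AH^5$, one can run $M\approx\sqrt{SAK/H}$ environments in parallel and keep the delay-free rate, however the step times depend on the outcomes. Appendix A treats unknown $M$ and random durations.

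The next theorem shows that the delay term cannot be improved. Both lower bounds are proved in Appendix C.

**Theorem 5.3.** Let $S,A,H\ge2$ and $M\ge1$. There is a deterministic scheduler that satisfies Assumption 3.1 and ignores the outcomes, such that every learner has, on some MDP,
$$\mathbb E[\mathrm{Regret}(K)]\gtrsim H\min\Big\{K,\frac{HM}{\log(2M)}\Big\}.$$

**Remark 5.4.** Without delays, Domingues et al. (2021) prove a lower bound $\Omega(\sqrt{SAH^3K})$. It holds when $A\ge2$, $S=3+(A^D-1)/(A-1)\ge6$ for an integer $D$, $H\ge3D$ and $K\ge SAH$. For these parameters and $K\ge\max\{HM,S^3AH^5\}$, the minimax regret under Assumption 3.1 is therefore $\tilde\Theta(\sqrt{SAH^3K}+H^2M)$.

Finally, consider the *hidden-trajectory model*. The whole trajectory is generated when its episode starts. The scheduler sees it, and the learner sees none of it until it is delivered. At most $M$ trajectories are undelivered when an episode starts.

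**Theorem 5.5.** Let $z\ge23$ be prime, $S=z^2$, $A=z^4$ and $H=2$. For any $K\ge A^2$, let $M=\lceil6\sqrt{SAK}\rceil$. In the hidden-trajectory model, every learner has, for some MDP and scheduler,
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{\sqrt S}{256}\big(\sqrt{SAK}+M\big).$$

**Remark 5.6.** Taking $K=\lceil S^{\log S}\rceil$ and letting $z$ grow rules out any bound of the form $\tilde O(\sqrt{SAK}+M)+\mathrm{poly}(S,A)$ in that model.

## 6 Overview of the Proof

The issued outcomes at a pair form an i.i.d. sequence, although the delivered ones do not. We apply concentration to the former and account for pending steps deterministically. All lemmas in this section hold on an event $\mathcal E$ of probability at least $1-\delta$. The event and the proofs are given in Appendix B. Statements about the result of a stage, round or phase refer to completed ones. Hidden constants in the lemmas do not depend on $C_0$.

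For the analysis, define the *known kernel* and its *deficit* by
$$P_x^\circ=(1-b_x)\min\{P_x,\kappa Q_x\},\qquad \gamma_x=1-\sum_{s'}P_x^\circ(s').$$
Within a round, these symbols refer to their values at the start of the round. For a policy $\pi$, abbreviate $q^\circ=q^{\pi,P^\circ}$, $\tilde q=q^{\pi,\tilde P}$ and $\tilde V^\pi=\langle\tilde q,\tilde r\rangle$.

**Lemma 6.1 (Known kernel).** The kernel $P^\circ$ is nondecreasing over time. At the start of every round,
$$Q_x\le\kappa P_x,\qquad \gamma_x\le3b_x,\qquad \kappa^{-3}P^\circ\le\tilde P\le\kappa P^\circ.$$
Consequently $e^{-3}q^\circ\le\tilde q\le e\,q^\circ$ for every policy.

Call a phase *accurate* if each of its planning models satisfies
$$|\tilde V^\pi-V^\pi|\le\tfrac12(\Delta(\pi)+\varepsilon)\quad\text{for every policy }\pi.\tag{1}$$
We will show by induction that all phases are accurate. Write $g(\pi)=1+\Delta(\pi)/\varepsilon$.

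### 6.1 Analysis for a single round

The design step selects a good policy that also covers every other policy, to a degree that depends on its suboptimality.

**Lemma 6.2 (Design).** In every stage of an accurate phase, $\Delta(\pi_\mu)\le4\varepsilon$. Moreover, for every policy $\pi$,
$$\sum_{x\in U}\frac{q_x^\circ}{w_x}\le2e^3g(\pi)|U|.$$

The scheduler controls how the scores are distributed among the pairs, but their sum is small.

**Lemma 6.3 (Total score).** In every stage, $\sum_xw_x\theta_x\le60B/n$.

A retired pair thus has score at most $120B/(n|U|)$. This factor $1/|U|$ cancels the factor $|U|$ in Lemma 6.2, which removes the dimension from the delay term.

**Lemma 6.4 (One round).** Consider a round of an accurate phase, and let $w_x,\theta_x$ take their values from the stage in which $x$ retires. For every policy $\pi$,
$$\sum_xq_x^\circ\theta_x\lesssim\frac{g(\pi)JB}{n},\qquad \sum_x\frac{q_x^\circ}{w_x}\lesssim g(\pi)d.$$

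### 6.2 Analysis for the regret upper bound

Lemma 6.4 concerns only paths that were known when the round began. It says that a discovery round is unlikely to leave the first unknown step of a trajectory unknown. That step can move forward fewer than $H$ times while remaining inside the episode, so $2H$ rounds suffice.

**Lemma 6.5 (Discovery).** At the start of the estimation round of an accurate phase, every policy $\pi$ satisfies
$$\sum_xq_x^\circ\gamma_x\lesssim\frac{g(\pi)JB}{n}.$$

**Lemma 6.6 (Estimation).** Suppose a phase with parameters $\varepsilon,n$ is accurate. Every planning model of the next phase satisfies, for all policies $\pi$,
$$|\tilde V^\pi-V^\pi|\lesssim\Big(1+\frac{\Delta(\pi)}\varepsilon\Big)\bigg(\frac{JHB}{n}+\sqrt{\frac{\iota dH}{n}}+\sqrt{\frac{\iota dS\varepsilon}{n}}\bigg).$$

*Proof of Theorem 5.1.* In the first phase, $\tilde r=0$ and $\varepsilon=2H$, so (1) holds.

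Suppose a phase is accurate. Since $\iota dS\le B$, the choice of $n$ bounds each of the three terms in the last factor of Lemma 6.6 by $\varepsilon/\sqrt{C_0}$. For large $C_0$, the error in the next phase is at most
$$\tfrac14(\Delta(\pi)+\varepsilon)\le\tfrac12(\Delta(\pi)+\varepsilon/2).$$
Hence all phases are accurate.

By Lemma 6.2, each episode of a phase has regret at most $4\varepsilon$. The whole phase therefore has regret at most
$$12HJn\varepsilon\lesssim\frac{J\iota dH^2}{\varepsilon}+J^2H^2B.\tag{2}$$
Let $\varepsilon_*=\sqrt{J\iota dH^2/K}$. Phases with $\varepsilon\le\varepsilon_*$ contribute at most $4K\varepsilon_*$ in total. There are $O(\iota)$ other phases, and the first term of (2) is geometric over them. Thus
$$\mathrm{Regret}(K)\lesssim\sqrt{J\iota dH^2K}+\iota J^2H^2B.$$
Substituting $J\lesssim\iota$, $d=SAH$ and the value of $B$ gives the regret bound.

Phase $j$ has at least $4^{j-2}$ episodes, so only $O(\iota)$ phases start. Each has $(2H+1)J$ stages, which gives the last claim. ∎

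## 7 Conclusion and Future Work

In tabular episodic RL, $M$ pending steps add $\tilde\Theta(H^2M)$ to the minimax regret, whether or not the delays depend on the outcomes. Hiding whole trajectories is polynomially more costly. We have not determined the exact rate in that second model, and we do not know whether the term $S^2AH^4$ in Theorem 5.1 can be removed. It would also be interesting to find the classes of MDPs with function approximation in which the cost of outcome-dependent delay remains independent of the dimension.

## Appendix A. Further Discussions

**Unknown $M$.** The learner observes the number of pending steps. It can start with the guess $M=1$. Whenever the guess is exceeded, it doubles the guess until it is valid and restarts, ignoring earlier episodes. Up to its restart, each run agrees with a run against a scheduler that respects the current guess. There are $O(\log(2M))$ runs, so Theorem 5.1 and a union bound give the same guarantee with one more logarithmic factor.

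**Random durations.** Suppose episode $k$ starts at time $k$. Each step has a duration drawn jointly with its outcome, and the next step is issued upon delivery. Assume only that the total duration $D_k$ of an episode has mean at most $\tau$ under every policy.

The number of steps pending at time $t$ is at most $X_t=\sum_{k<t}\mathbf 1\{D_k\ge t-k\}$. Given the complete earlier episodes, the $k$-th indicator has mean at most $\tau/(t-k)$. Therefore
$$\mathbb E\,e^{X_t}\le\exp\big((e-1)\tau(1+\log K)\big).$$
With probability at least $1-\delta$, all $X_t$ are at most $M=\lceil2\tau(1+\log K)+\log(K/\delta)\rceil$. Apply Theorem 5.1 to the scheduler that delivers early whenever this bound would fail. With probability at least $1-2\delta$, the regret is
$$\tilde O\big(\sqrt{SAH^3K}+H^2\tau+S^2AH^4\big).$$

## Appendix B. Missing Proofs in Section 6

### B.1 The good event

Attach independent randomness to each step of each episode. This defines complete trajectories, including steps that have not yet been issued. The scheduler sees the randomness of a step only once that step is issued.

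**Outcomes at a pair.** The decision to issue a step and its action are determined before its outcome is drawn. Hence the outcomes at $x$, listed in order of issue and padded with independent copies, are i.i.d.

Let $\bar P_x,\bar r_x$ be the empirical averages of the first $N$ of these outcomes. Let $v_x$ be the variance of the reward plus $V_{h+1}^*$ of the next state. We require, for all $x$, $s'$ and $N\in[K]$,
$$|\bar P_x(s')-P_x(s')|\le\sqrt{\frac{2P_x(s')\iota}{N}}+\frac\iota N,\tag{3}$$
$$|\bar r_x-r_x+(\bar P_x-P_x)V_{h+1}^*|\le\sqrt{\frac{2v_x\iota}{N}}+\frac{H\iota}{N}.\tag{4}$$
By Lemma D.1, each inequality fails with probability at most $2e^{-\iota}$.

**Visits in a stage.** Condition on the history at the start of a stage. Its $\ell$ complete trajectories are i.i.d. under $\pi_\mu$. Let $b^\circ$ be the value of $b$ at the start of the round.

For the analysis only, let each transition $(x,s')$ independently *survive* with probability $P_x^\circ(s')/P_x(s')$. This probability is at most $1-b_x^\circ$. Let $Z_{k,x}$ indicate that episode $k$ visits $x$ and that all its earlier transitions survive. Then $\mathbb EZ_{k,x}=q_x^{\pi_\mu,P^\circ}$. We require, for every stage, every pair $x$ and every episode $k$ of the stage,
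$$\sum_{k'\in\text{stage}}Z_{k',x}\ge\frac\ell2q_x^{\pi_\mu,P^\circ}-\iota,\qquad \sum_{x'}b_{x'}^\circ Z_{k,x'}\le\iota+1.\tag{5}$$

The first inequality fails with probability at most $e^{-\iota}$ by Lemma D.1. For the second, fix the trajectory and consider the first step at which the running sum of $b^\circ$ exceeds $\iota$. If there is no such step, the inequality holds. Otherwise the sum through that step is at most $\iota+1$, and later terms contribute only if all transitions through that step survive. This has probability at most $\prod(1-b_x^\circ)\le e^{-\iota}$.

Let $\mathcal E$ be the event that (3)–(5) all hold. Its complement has probability at most
$$\big(2dK(S+1)+dK+K\big)e^{-\iota}\le\delta.$$

### B.2 Proof of Lemma 6.1

The vector $Q$ only increases and $b$ only decreases, so $P^\circ$ is nondecreasing.

Consider a record with $N=N_x\ge1$. By (3) and the AM–GM inequality, $|\bar P_x-P_x|\le P_x/(2H)+\lambda/N$. Therefore
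$$\bar P_x-\lambda/N\le\kappa P_x,\qquad P_x\le\kappa(\bar P_x+\lambda/N).\tag{6}$$
Let $m_x(s')=N\bar P_x(s')-n_x(s')\ge0$ count the pending steps with next state $s'$. These counts sum to $m_x$.

The first inequality in (6) gives $p_x\le\kappa P_x$, and hence $Q_x\le\kappa P_x$. The second gives
$$P_x(s')-\kappa p_x(s')\le\kappa\,\frac{m_x(s')+2\lambda}{N}.$$
Summing positive parts, and using that their sum is also at most one, we get $\sum_{s'}(P_x(s')-\kappa p_x(s'))_+\le2\beta_x$. Apply this to the record that attains $b_x$; the case $b_x=1$ is trivial. Since $Q_x\ge p_x$,
$$\gamma_x\le b_x+\sum_{s'}(P_x(s')-\kappa Q_x(s'))_+\le3b_x.$$

Finally, $\hat p_x\le Q_x$ and $Q_x\le\kappa P_x$ imply
$$\kappa^{-2}(1-b_x)Q_x\le\tilde P_x\le(1-b_x)Q_x,\qquad \kappa^{-1}(1-b_x)Q_x\le P_x^\circ\le\kappa(1-b_x)Q_x.$$
These inequalities compare the kernels. The comparison of occupancies follows from $\kappa^H\le e$. ∎

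### B.3 Proofs for a single round

*Proof of Lemma 6.2.* First-order optimality of $\mu$ in the direction $\tilde q-\mu$, together with $\mu_x\le w_x$, gives
$$0\le\sum_{x\in U}\frac{\tilde q_x}{w_x}\le|U|\Big(1+\frac{\tilde V^{\pi_\mu}-\tilde V^\pi}{\varepsilon}\Big).\tag{7}$$
For an optimal policy $\pi^*$, this implies $\tilde V^{\pi^*}-\tilde V^{\pi_\mu}\le\varepsilon$. By (1),
$$\Delta(\pi_\mu)\le\varepsilon+\frac\varepsilon2+\frac{\Delta(\pi_\mu)+\varepsilon}{2},$$
so $\Delta(\pi_\mu)\le4\varepsilon$.

For any $\pi$, (1) also gives $\tilde V^{\pi_\mu}-\tilde V^\pi\le\frac32\Delta(\pi)+\varepsilon$. The right side of (7) is thus at most $2g(\pi)|U|$. It remains to use $q^\circ\le e^3\tilde q$. ∎

*Proof of Lemma 6.3.* At the time of the record, at most $M$ episodes of the stage have an unissued step. Let $Y_x$ be the sum of $Z_{k,x}$ over these episodes. Each episode has $H$ steps, so by (5),
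$$\sum_xY_x\le HM,\qquad \sum_xb_x^\circ Y_x\le(\iota+1)M.$$
Every other episode of the stage has issued all its steps, so $N_x\ge\sum_kZ_{k,x}-Y_x$. Using (5), $\mu\le e\,q^{\pi_\mu,P^\circ}$ and $\iota\ge2$, we obtain
$$\ell w_x\le2e(N_x+Y_x+\iota)+1\le6(N_x+Y_x+\iota).\tag{8}$$

In a discovery round, $\theta_x\le b_x^\circ\le1$ and $N_x\theta_x\le m_x+2S\lambda$. Multiply (8) by $\theta_x$ and sum. Since $\sum_xm_x\le M$,
$$n\sum_xw_x\theta_x\le6\big(M+2dS\lambda+(\iota+1)M+d\iota\big)\le30B.$$

In the estimation round, there are two cases. If $12N_x\ge\ell w_x$, then $\ell w_x\theta_x\le12(m_x+2S\lambda)$. Otherwise (8) gives $\ell w_x\le12(Y_x+\iota)$. Hence
$$Hn\sum_xw_x\theta_x\le12(M+2dS\lambda+HM+d\iota)\le60HB.\qquad∎$$

*Proof of Lemma 6.4.* If $x$ retires from $U$, at least $|U|/2$ members of $U$ have a score at least as large as that of $x$. Lemma 6.3 therefore gives $w_x\theta_x\le120B/(n|U|)$. By Lemma 6.2, the pairs retired in one stage satisfy
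$$\sum_{x\text{ retired}}q_x^\circ\theta_x\le\frac{120B}{n|U|}\sum_{x\in U}\frac{q_x^\circ}{w_x}\le\frac{240e^3g(\pi)B}{n}.$$
Summing over the $J$ stages proves the first claim. The second follows from Lemma 6.2, because the sizes of $U$ sum to at most $2d$. ∎

### B.4 Proof of Lemma 6.5

Let $P^t,\gamma^t$ be the known kernel and deficit at the start of round $t$, and put $q^t=q^{\pi,P^t}$. At the end of a discovery round, $b_x$ is at most the value $\theta_x$ with which $x$ retired. Lemmas 6.1 and 6.4 give
$$\sum_xq_x^t\gamma_x^{t+1}\lesssim\frac{g(\pi)JB}{n},\qquad t\in[2H].\tag{9}$$

Now regard the kernels $P^1\le\dots\le P^{2H+1}\le P$ as fixed. On a separate probability space, draw a trajectory $(x_h,s_{h+1})_{h\le H}$ of $\pi$ under $P$, and independent uniform variables $\omega_1,\dots,\omega_H$ on $[0,1]$. Define the first exit
$$F_t=\min\Big\{h:\ \omega_h>\frac{P^t_{x_h}(s_{h+1})}{P_{x_h}(s_{h+1})}\Big\},$$
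with $F_t=H+1$ if the set is empty. The sequence $F_t$ is nondecreasing.

The event $F_t=F_{t+1}=h$ says that the first $h-1$ transitions survive under $P^t$ and that transition $h$ fails under $P^{t+1}$. Therefore
$$\Pr(F_t=F_{t+1}\le H)=\sum_xq_x^t\gamma_x^{t+1}.$$
Similarly, $\Pr(F_t\le H)=\sum_xq_x^t\gamma_x^t$.

If $F_{2H+1}\le H$, the sequence increases strictly at most $H-1$ times. In that case $F_t=F_{t+1}\le H$ for at least $H$ values of $t\in[2H]$. Markov's inequality gives
$$\sum_xq_x^{2H+1}\gamma_x^{2H+1}=\Pr(F_{2H+1}\le H)\le\frac1H\sum_{t=1}^{2H}\sum_xq_x^t\gamma_x^{t+1}.$$
The lemma follows from (9). ∎

### B.5 Proof of Lemma 6.6

Let $P^\circ,\gamma,q^\circ$ refer to the estimation round of the accurate phase. Let $N_x,m_x,\beta_x,\theta_x,w_x$ take their values from the stage of that round in which $x$ retires. Let $(\tilde P,\tilde r)$ be any planning model of the next phase. It is built from the stored records and from later values $Q',b'$, which satisfy $Q_x'\le\kappa P_x$ and $b_x'\le\beta_x$. In particular, $\tilde P\le\kappa P$.

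Fix $\pi$ and write $g=g(\pi)$. Define
$$G_h=V_h^*-V_h^\pi,\qquad u_x=\mathrm{Var}_{P_x}(G_{h+1}),\qquad \xi_x=\tilde r_x-r_x+(\tilde P_x-P_x)V_{h+1}^\pi.$$

**Error at one pair.** We claim that
$$|\xi_x|\le5H\theta_x+7\sqrt{\frac{\iota(v_x+Su_x)}{Hn\,w_x}}.\tag{10}$$
If $\theta_x=1$, this follows from $|\xi_x|\le2H$. Otherwise $N=N_x\ge Hnw_x/12$ and $\theta_x=\beta_x=(m_x+2S\lambda)/N$.

Let $\bar P_x,\bar r_x$ be the averages of all $N$ issued outcomes, and put $P_x'=\max\{\hat p_x,Q_x'/\kappa^2\}$. By (6) and the definition of a record,
$$\bar P_x(s')-\frac{m_x(s')+\lambda}{N}\le P_x'(s')\le\bar P_x(s')+\frac\lambda N.$$
Thus $\|P_x'-\bar P_x\|_1\le\theta_x$. Since $\tilde P_x=(1-b_x')P_x'$ and $\|P_x'\|_1\le\kappa\le2$, we get $\|\tilde P_x-\bar P_x\|_1\le3\theta_x$. Also $|\tilde r_x-\bar r_x|\le m_x/N\le\theta_x$. It follows that
$$|\xi_x|\le4H\theta_x+|\bar r_x-r_x+(\bar P_x-P_x)V_{h+1}^*|+|(\bar P_x-P_x)G_{h+1}|.$$

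The middle term is bounded by (4). In the last term, subtract the mean $P_xG_{h+1}$ from $G_{h+1}$, and apply (3) and the Cauchy–Schwarz inequality:
$$|(\bar P_x-P_x)G_{h+1}|\le\sqrt{\frac{2S\iota u_x}{N}}+\frac{SH\iota}{N}.$$
Since $(S+1)H\iota/N\le\theta_x$, we obtain $|\xi_x|\le5H\theta_x+2\sqrt{\iota(v_x+Su_x)/N}$. This proves (10).

**Propagation.** Let $W_h=\tilde V_h^\pi-V_h^\pi$, where $\tilde V_h^\pi$ is the value function of the planning model. Rows of $\tilde P$ sum to at most $\kappa$, so $|W_h|\le3H$. The Bellman equations give
$$W_h(s)=\sum_a\pi(a|h,s)\big(\xi_x+\tilde P_xW_{h+1}\big),\qquad x=(h,s,a).$$
Moreover,
$$|\tilde P_xW_{h+1}|\le\kappa P_x|W_{h+1}|\le\kappa P_x^\circ|W_{h+1}|+6H\gamma_x.$$
Unrolling the recursion and using $\kappa^H\le e$,
$$|\tilde V^\pi-V^\pi|\le e\sum_xq_x^\circ\big(|\xi_x|+6H\gamma_x\big).$$

Insert (10). By Lemmas 6.4 and 6.5, the terms containing $\theta_x$ and $\gamma_x$ sum to $O(gJHB/n)$. For the remaining terms, use the Cauchy–Schwarz inequality, $q^\circ\le q^{\pi,P}$, Lemma D.2 and Lemma 6.4:
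$$\sum_xq_x^\circ\sqrt{\frac{\iota(v_x+Su_x)}{Hn\,w_x}}
\le\sqrt{\frac{\iota}{Hn}\sum_xq_x^{\pi,P}(v_x+Su_x)\sum_x\frac{q_x^\circ}{w_x}}
\lesssim\sqrt{\frac{\iota gd\,(H+S\Delta(\pi))}{n}}.$$
The lemma follows from $g\ge1$ and $\Delta(\pi)\le g\varepsilon$. ∎

## Appendix C. Proofs for Lower Bounds

### C.1 Proof of Theorem 5.3

We use a combination lock, as in the batch lower bound of Zhang et al. (2022). Let $H_0=\lfloor H/2\rfloor$. There is a good initial state and an absorbing bad state. For each $h\le H_0$, choose a secret action independently and uniformly. At the good state in step $h$, this action keeps the state good, and every other action makes it bad. After step $H_0$ the state no longer changes, and the good state pays one per step. All other rewards are zero.

The scheduler works in blocks of $M$ episodes. It holds their first steps until all $M$ have started, and then runs them to completion.

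Let $f_i\le H_0+1$ be the largest step at which an episode in the first $i$ blocks was in the good state, capped at $H_0+1$. Set $f_0=0$. Given these blocks, the secret actions at steps beyond $f_i$ are independent and uniform.

The policies of the next block are chosen without further information. Each passes the next $l$ unexplored steps with probability at most $2^{-l}$. Therefore
$$\mathbb E[f_{i+1}-f_i]\le\sum_{l\ge0}\min\{1,M2^{-l}\}\le\log_2M+3.$$

Let $i_0=\lfloor H_0/(2\log_2M+6)\rfloor$. By Markov's inequality, each episode in the first $i_0$ blocks opens the lock with probability at most $1/2$. The same holds in the first block even if $i_0=0$, because the first secret action is unknown. The expected regret is therefore at least
$$\tfrac12(H-H_0)\min\{K,\,M\max\{1,i_0\}\}\gtrsim H\min\Big\{K,\frac{HM}{\log(2M)}\Big\}.$$
Some fixed choice of the secret actions attains this average. ∎

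### C.2 Proof of Theorem 5.5

Set $\alpha=A/(8\sqrt K)\le1/8$ and $\eta=12\alpha/z$. Identify the states with $\mathbb F_z^2$. Identify the $A=z^4$ first-step actions with the polynomials of degree at most three over $\mathbb F_z$, and let $C_i$ be the graph of polynomial $i$. Each graph has $z$ points, and two distinct graphs share at most three. Only the second step gives a reward.

**Reference instance.** Action $i$ leads to a uniform state of $C_i$, and all second-step rewards are $\mathrm{Bernoulli}(1/2)$. Each trajectory is withheld forever with probability $\eta$, and is otherwise delivered immediately. For now we ignore the limit $M$.

**Instance $(i^*,a^*)$.** The reward of action $a^*$ at states of $C_{i^*}$ becomes $\mathrm{Bernoulli}(1/2+\alpha)$. For first action $i^*$, the transition and the withholding rule are unchanged.

For $i\ne i^*$, let $I=C_i\cap C_{i^*}$. If $I$ is empty, the transition $P_i$ is unchanged. Otherwise set
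$$P_i=(1-\eta)\,\mathrm{Unif}(C_i)+\eta\,\mathrm{Unif}(I).$$
For all $s\in C_i$, all second actions $a$ and all $r\in\{0,1\}$,
$$P_i(s)\Pr(r|s,a)\ge\frac{1-\eta}{2z}.\tag{11}$$
This is immediate for $s\notin I$. For $s\in I$, the left side is at least
$$\Big(\frac{1-\eta}{z}+\frac\eta3\Big)\Big(\frac12-\alpha\Big)\ge\frac{1-\eta}{2z}-\frac\alpha z+\frac\eta8\ge\frac{1-\eta}{2z}.$$

For $i\ne i^*$, the scheduler immediately delivers the trajectory $(i,s,a,r)$ with probability equal to the right side of (11) divided by the left side. Otherwise it withholds the trajectory forever.

Under any policy, an episode is withheld with probability exactly $\eta$. The law of the learner's observation equals the reference law, except for the reward of a delivered trajectory whose two actions are $(i^*,a^*)$.

**Change of measure.** Let $T_{i,a}$ be the sum over episodes of the probability that $\pi_k$ takes the actions $(i,a)$ in the reference MDP. This is a function of the learner's policies, and $\sum_{i,a}T_{i,a}=K$. Choose $(i^*,a^*)$ with $\mathbb E_0T_{i^*,a^*}\le K/A^2$. Here the subscripts $0$ and $1$ denote the reference and modified instances.

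Since $\mathrm{kl}(1/2,1/2+\alpha)\le4\alpha^2$, the chain rule bounds the divergence between the laws of the learner's history by $4\alpha^2K/A^2=1/16$. By Pinsker's inequality, their total variation distance is less than $1/5$. Hence
$$\mathbb E_1T_{i^*,a^*}\le K/A^2+K/5\le K/4.$$

In the modified MDP, the optimal value is $1/2+\alpha$. A policy takes $(i^*,a^*)$ with the same probability as in the reference MDP, since $P_{i^*}$ is unchanged. A first action $i\neq i^*$ reaches $C_{i^*}$ with probability at most $3/z+\eta\le1/5$. Thus
$$\mathbb E_1[\mathrm{Regret}(K)]\ge\alpha K\big(1-\tfrac14-\tfrac15\big)\ge\frac{\alpha K}{2}.$$

**Enforcing the limit.** Make the scheduler deliver everything once it has withheld $M$ trajectories. Since $M\ge6\sqrt{SAK}=4\eta K$, Markov's inequality shows that this changes the run with probability at most $1/4$. The regret always lies in $[0,\alpha K]$, so its expectation remains at least
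$$\frac{\alpha K}{4}=\frac{\sqrt S\sqrt{SAK}}{32}\ge\frac{\sqrt S}{256}\big(\sqrt{SAK}+M\big).\qquad∎$$

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Bernstein and Chernoff bounds; see Boucheron et al., 2013).** The average of $N$ i.i.d. variables in $[0,c]$ with variance $v$ is within $\sqrt{2v\iota/N}+c\iota/N$ of its mean with probability at least $1-2e^{-\iota}$. A binomial variable with mean $m$ is at least $m-\sqrt{2m\iota}\ge m/2-\iota$ with probability at least $1-e^{-\iota}$.

**Lemma D.2 (Total variance).** For every policy $\pi$, with $v_x$ and $u_x$ as in Appendix B,
$$\sum_xq_x^{\pi,P}v_x\le5H^2,\qquad \sum_xq_x^{\pi,P}u_x\le2H\Delta(\pi).$$

*Proof.* Let $f_h$ be functions with values in $[0,H]$ such that $f_{H+1}=0$ and
$$f_h(s)\ge\bar f_h(s):=\sum_a\pi(a|h,s)P_{(h,s,a)}f_{h+1}.$$
Take expectations under $\pi$ and $P$. Jensen's inequality and a shift of the index give
$$\sum_xq_x^{\pi,P}\mathrm{Var}_{P_x}(f_{h+1})\le\sum_h\mathbb E\big[f_h(s_h)^2-\bar f_h(s_h)^2\big]\le2H\sum_h\mathbb E\big[f_h(s_h)-\bar f_h(s_h)\big]=2Hf_1(s_1).$$
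By the Bellman equations, both $f=V^*$ and $f=V^*-V^\pi$ satisfy the hypothesis. The second choice proves the bound for $u_x$. The first proves the bound for $v_x$, since $v_x\le\frac12+2\mathrm{Var}_{P_x}(V_{h+1}^*)$. ∎

## References

- Azar, M. G., Osband, I. and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Domingues, O. D., Ménard, P., Kaufmann, E. and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Espeholt, L., Marinier, R., Stanczyk, P., Wang, K. and Michalski, M. (2020). SEED RL: Scalable and efficient deep-RL with accelerated central inference. *ICLR*.
- Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Han, Z. (2026). Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494.
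- He, J., Wang, T., Min, Y. and Gu, Q. (2022). A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. arXiv:2207.03106.
- Howson, B., Pike-Burke, C. and Filippi, S. (2023). Optimism and delays in episodic reinforcement learning. *AISTATS*.
- Jin, T., Lancewicki, T., Luo, H., Mansour, Y. and Rosenberg, A. (2022). Near-optimal regret for adversarial MDP with delayed bandit feedback. *NeurIPS*.
- Joulani, P., György, A. and Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*.
- Kulkarni, A., Nguyen, K., Chang, W. and Dai, Y. (2026). Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214.
- Lancewicki, T., Segal, S., Koren, T. and Mansour, Y. (2021). Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*.
- Levy, O., Cohen, A., Cassel, A. and Mansour, Y. (2023). Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. *ICML*.
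- Schlisselberg, O., Zhang, M. and Mansour, Y. (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
- Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.
- Weng, J. et al. (2022). EnvPool: A highly parallel reinforcement learning environment execution engine. *NeurIPS*.
- Yang, Y., Zhong, H., Wu, T., Liu, B., Wang, L. and Du, S. S. (2023). A reduction-based framework for sequential decision making with delayed feedback. *NeurIPS*.
- Zhang, Z., Jiang, Y., Zhou, Y. and Ji, X. (2022). Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*.
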